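# Universal compression of symmetric functions from the Schwarz lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks and large datasets consist of many interchangeable objects, and it is natural to ask how many of them are needed. Wang, Luo, Poggio, Chuang and Ziyin showed that $d$ objects in $\mathbb R^m$ can be replaced by $O(\log^m(d/\varepsilon))$ weighted ones, at a cost of $\varepsilon$ in the value of an analytic symmetric function. We give a short, self-contained proof. Match the moments once, then shrink all objects toward the origin by a complex factor $z$. The error is bounded and vanishes to high order at $z=0$, so the Schwarz lemma makes it exponentially small at $z=1$. The same estimate on a grid proves the fixed-order form of the theorem, with the error reduced by a factor equal to the compressed size. Optimality of the rate follows from Parseval's identity.

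## 1 Introduction

The cost of training grows with the number of neurons and the number of data points. Both enter a model through sums, and a long sum can often be imitated by a short weighted one. The universal compression theorem of Wang et al. (2026a) quantifies this, and it underlies their results on lottery tickets and neural scaling laws.

The theorem has two forms. If $d$ objects in $\mathbb R^m$ are reduced to $d'$ by matching moments up to a fixed order $k$, the error is
$$
O\big(d\,(d')^{1-(k+1)/m}\big) \tag{1}
$$
(their Theorem 4). If $k$ may grow, then $O(\log^m(d/\varepsilon))$ objects suffice for error $\varepsilon$ (their Theorem 7). The original proof passes through the multivariate fundamental theorem of symmetric polynomials, a sphere-packing lemma and a sum over greedy steps. It then optimizes $k$ using Stirling's formula and estimates an incomplete Gamma function.

We replace these steps by one inequality in one complex variable. This paper provides:

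1. A proof of the polylogarithmic form from a single moment-matching step. It uses no clustering and no approximation theorem, and the weights do not depend on the radius of convergence (Section 4).
2. A proof of the fixed-order form from the same inequality, improving Eq. (1) to $O(d\,(d')^{-(k+1)/m})$ (Section 4).
3. A short proof that the polylogarithmic rate is optimal (Appendix B).

Two details of the original statements need correction. The outer function needs a derivative bound, which the original proof uses tacitly. The explicit constant in the exponent of their Theorem 7 must depend on the size of the domain. We prove that both corrections are necessary. Appendix A contains the whole proof of the compression theorem.

## 2 Problem Setting

**Data and neurons.** An empirical loss is a sum over data points, and the output of a two-layer network is a sum over neurons. We call either kind of summation variable an *object*. The objects $w_1,\dots,w_d$ lie in the ball $B=\{w\in\mathbb R^m:\|w\|\le R\}$, and we study symmetric functions in deep-set form,
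$$
f(w_1,\dots,w_d)=h\Big(\sum_{i=1}^d g(w_i)\Big),
$$
where $g$ may be vector-valued.

**Definition 1.** A *compression to $d'$ objects* is a vector of weights $c_i\ge0$ with $\sum_i c_i=d$ and at most $d'$ nonzero entries. Its error on $f$ is
$$
\mathcal E=\Big|\,h\Big(\sum_i c_i\,g(w_i)\Big)-h\Big(\sum_i g(w_i)\Big)\Big| .
$$

**Assumption 1.** There are constants $\rho,M,\Lambda>0$ such that

1. $g$ extends holomorphically to $U_\rho=\{z\in\mathbb C^m:\operatorname{dist}(z,B)<\rho\}$, and $\|g(z)\|_\infty\le M$ there;
2. $h$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ on $d\cdot\operatorname{conv}g(B)$.

**Regularity.** The first condition says only that $g$ is Taylor-expandable around each point of $B$, since compactness then supplies $\rho$ and $M$. The radius $\rho$ may be much smaller than $R$.

The second condition is the bound $h'=O(1)$ used in the proof of Theorem 3 of Wang et al. (2026a). Without it, Eq. (1) is false. To see this, fix $d'$ and repeat each of $d'+1$ distinct points $d/(d'+1)$ times. A compression must discard one of the points, and some point $x$ is discarded for infinitely many $d$. Let $g$ be a polynomial equal to $1$ at $x$ and $0$ at the other points, and let $h(y)=y^2$. The error is $d^2/(d'+1)^2$, which is not $O(d)$.

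We use the second condition only through
$$
\mathcal E\le\Lambda\,\Big\|\sum_i(c_i-1)\,g(w_i)\Big\|_\infty. \tag{2}
$$
In particular, $\mathcal E\le2\Lambda Md$ for every compression.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest modulus of a coordinate. The polynomials of degree at most $k$ on $\mathbb R^m$ form a space of dimension $N_{m,k}=\binom{m+k}{m}$. Weights $c,c'$ *match to order $k$* on an index set $S$ if $\sum_{i\in S}(c'_i-c_i)P(w_i)=0$ for every such polynomial $P$. Taking $P=1$ shows that they then have the same total on $S$. An object is *active* if its weight is positive. Implied constants may depend on $m,R,\rho,M,\Lambda$, and on $k$ when it is fixed.

## 3 Related Works

**Moment matching.** Reducing the support of a measure while keeping its moments is classical (Tchakaloff, 1957; Davis, 1967); see Piazzon et al. (2017) for a survey. Litterer and Lyons (2012, Section 4.1) reduce a measure separately on small patches and bound each Taylor error in proportion to the mass of the patch. Our fixed-order bound uses their way of adding errors. To get exponential decay in $k$ from Taylor expansion, however, one must know $\rho$ and choose the patches accordingly.

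**Exponential rates.** Wang et al. (2026b) compress deep networks by matching input derivatives at a single point. Cauchy's inequality gives them a geometric rate, under the assumption that one ball of convergence covers the whole domain. In our setting this would mean $R<\rho$. For general $\rho$, one can bound the error of a positive quadrature rule by twice its mass times the best approximation error (see Schäfer and Ullrich, 2025, Theorem 4.1) and then invoke the multivariate Bernstein–Walsh theorem (Siciak, 1962). That route leaves the analytic work to the cited theorem. Lemma 2 below covers every $\rho>0$ directly.

**Borrowed tools.** Analytic continuation along rays goes back to Mittag-Leffler. A logarithm that sends a disc into a thin neighborhood of $[0,1]$ is familiar from the interpolation method of Barvinok (2016, Section 2.2). Our contribution is to apply these devices to the compression error itself. In the lower bound we keep the idea, also used by Wang et al. (2026a), of squaring a function that vanishes on the compressed set. Trigonometric moments were used for a related lower bound by Ma et al. (2024).

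## 4 Universal Compression Theorem

We first show that a few objects can carry all low-order moments, and that these moments nearly determine the sum of $g$. The theorem then follows by choosing parameters.

### 4.1 Moments Control Analytic Functions

The first lemma is Carathéodory's theorem, in the form we need.

**Lemma 1 (Reduction).** *Any nonnegative weights on $S$ match, to order $k$, some nonnegative weights with at most $N_{m,k}$ nonzero entries.*

The second lemma contains all of the analysis.

**Lemma 2 (Dilation).** *Let $a\in B$ and $r>0$, and suppose $\|w_i-a\|\le r$ for all $i\in S$. Let $c,c'\ge0$ match to order $k$ on $S$, with total weight $s$ on $S$. Then*
$$
\Big\|\sum_{i\in S}(c'_i-c_i)\,g(w_i)\Big\|_\infty\le 2Ms\,q(r)^{k+1},
\qquad
q(r)=\min\Big\{\frac r\rho,\ \sqrt{1-e^{-2r/\rho}}\Big\}.
$$

The proof moves each $w_i$ to $a+z(w_i-a)$, so that the matched moments become vanishing derivatives at $z=0$. The essential feature is that $q(r)<1$ for every $r$. The objects therefore need not be close together.

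### 4.2 Fixed-Order and Polylogarithmic Compression

The fixed-order theorem of Wang et al. (2026a) concerns the following family of procedures.

> **Algorithm 1** (Wang et al., 2026a). Start from unit weights. While the number $n$ of active objects exceeds $d'$, choose more than $N_{m,k}$ of them forming a set of diameter $O(n^{-1/m})$, and reduce this set as in Lemma 1.

**Theorem 1 (Universal compression).** *Let $w_1,\dots,w_d\in B$ and $1\le d'<d$. The following compressions to $d'$ objects are computed without reference to $f$, and their bounds hold for every $f$ satisfying Assumption 1.*

1. *If $N_{m,k}\le d'$, Algorithm 1 can be run so that*
$$
\mathcal E\le 2\Lambda Md\,\Big(\frac{4\sqrt m\,R}{\rho}\Big)^{k+1}\Big(\frac{N_{m,k}}{d'}\Big)^{(k+1)/m}. \tag{3}
$$
*For fixed $k$ and $0<\varepsilon\le d$, error $\varepsilon$ is thus reached with $d'=O\big((d/\varepsilon)^{m/(k+1)}\big)$.*

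2. *One application of Lemma 1 to the whole set gives*
$$
\mathcal E\le 2\Lambda Md\,\exp\Big[-b\,\big((m!\,d')^{1/m}-m\big)\Big],\qquad b=-\log q(R)>0. \tag{4}
$$
*For $0<\varepsilon\le d/2$, error $\varepsilon$ is thus reached with $d'=O\big(\log^m(d/\varepsilon)\big)$.*

Part 1 implies Eq. (1), as well as the original size bound $O((d/\varepsilon)^{m/(k-m+1)})$ for $k>m-1$. The condition $N_{m,k}\le d'$ lets the algorithm reach its target. For smaller $d'$, Eq. (1) is the trivial bound $O(d)$. Appendix A.3 also recovers Eq. (1) for every run of the algorithm, including the greedy one.

Eqs. (3) and (4) are not asymptotic, so $h$ and $\Lambda$ may vary with $d$. For $\varepsilon\le1$, the polylogarithmic size survives any polynomial growth of $\Lambda$.

*Optimality.* Appendix B exhibits $d$ objects for which every compression with $d'<d/2^m$ has worst-case error at least $d\exp[-O((d')^{1/m})]$. For a power-law error $\varepsilon=d^{-\alpha}$, the size $\log^m d$ is therefore optimal up to a constant factor.

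## 5 Discussion and Outlook

Polylogarithmic compression does not rely on objects crowding together. Lemma 2 applies to any nonnegative weights with the right global moments, however they were found. Clustering helps when the order $k$ must stay small, and it improves our constant when $\rho$ is known (Appendix B).

The proof uses only one geometric fact about $B$, namely that it contains the segment from $a$ to each object. Part 2 therefore extends to compact star-shaped sets. A natural next question is how $\rho$, $M$ and $\Lambda$ change during training, since this governs the time horizon over which the theorem is useful for lottery tickets.

## References

- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- P. J. Davis. A construction of nonnegative approximate quadratures. *Math. Comp.* 21:578–582, 1967.
- C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22(4):1301–1327, 2012.
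- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- F. Piazzon, A. Sommariva and M. Vianello. Caratheodory–Tchakaloff subsampling. *Dolomites Res. Notes Approx.* 10, 2017.
- M. Schäfer and T. Ullrich. Beyond Tchakaloff quadrature: positive functionals, frames and widths. arXiv:2511.15425, 2025.
- J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* 105:322–357, 1962.
- V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81:123–134, 1957.
- H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. *ICLR*, 2026a. arXiv:2510.00504.
- H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026b.

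## Appendix A: Proofs of the Lemmas and the Theorem

### A.1 Lemma 1

*Proof.* Suppose more than $N_{m,k}$ objects of $S$ are active. By counting dimensions, there is a nonzero real vector $v$, supported on them, with $\sum_i v_iP(w_i)=0$ for all $P$ of degree at most $k$. Since $\sum_i v_i=0$, some $v_i$ is positive. Replace $c$ by $c-tv$, where $t=\min_{v_i>0}c_i/v_i$. The weights stay nonnegative, the moments are unchanged, and at least one more weight is zero. Repeat. ∎

### A.2 Lemma 2

*Proof.* Treating each coordinate separately, we may take $g$ scalar. Write $q=q(r)$ and define
$$
F(z)=\sum_{i\in S}(c'_i-c_i)\,g\big(a+z(w_i-a)\big)
\quad\text{on}\quad
\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho/r\}.
$$
We must bound $F(1)$. The segment from $a$ to $w_i$ lies in $B$, so each argument of $g$ lies in $U_\rho$. Hence $F$ is holomorphic and $|F|\le2Ms$. By the chain rule, the $j$th derivative of $g(a+z(w-a))$ at $z=0$ is a polynomial in $w$ of degree at most $j$. Moment matching therefore gives $F^{(j)}(0)=0$ for $0\le j\le k$.

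Let $\psi$ be a holomorphic map from the unit disc into $\Omega$ with $\psi(0)=0$ and $\psi(q)=1$. Then $F\circ\psi$ is bounded by $2Ms$ and vanishes to order at least $k+1$ at $0$. The Schwarz lemma, that is, the maximum principle for $F(\psi(u))/u^{k+1}$, gives
$$
|F(1)|=|F(\psi(q))|\le2Ms\,q^{k+1}.
$$

It remains to exhibit $\psi$. If $q=r/\rho$, take $\psi(u)=u/q$. Otherwise $1-q^2=e^{-T}$ with $T=2r/\rho$, and we take
$$
\psi(u)=-\frac1T\log(1-qu).
$$
For $|u|<1$, the number $1-qu$ has positive real part, and its modulus lies between $1-q\ge e^{-T}/2$ and $2$. So $T\psi(u)$ has real part in $[-\log2,\,T+\log2]$ and imaginary part in $[-\pi/2,\pi/2]$. Its distance from $[0,T]$ is less than $2$, which means $\psi(u)\in\Omega$. ∎

### A.3 Theorem 1

*Proof of part 1.* Write $N=N_{m,k}$ and $\ell=\lfloor(d'/N)^{1/m}\rfloor$. Partition $[-R,R]^m$ into $\ell^m$ equal cubes, called cells. Each has diameter
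$$
r=2\sqrt m\,R/\ell\le4\sqrt m\,R\,(N/d')^{1/m}.
$$

Algorithm 1 can always choose its set inside a cell. Indeed, with $n>d'$ active objects, let $j\ge1$ be the largest integer with $N(j\ell)^m<n$, and split each cell into $j^m$ equal cubes. One of these cubes holds more than $N$ active objects. Its diameter is $O(n^{-1/m})$, because $n\le N(2j\ell)^m$.

In such a run, the final weights match the unit weights to order $k$ on every cell. Apply Lemma 2 once to each occupied cell, with $a$ any of its objects. The total weights of the cells add up to $d$, so Eq. (2) gives
$$
\mathcal E\le2\Lambda Md\,(r/\rho)^{k+1}. \tag{5}
$$
This proves Eq. (3).

*Proof of part 2.* Let $k\ge0$ be the largest integer with $N_{m,k}\le d'$, and apply Lemma 1 to all the objects. Lemma 2 with $a=0$ and $r=R$, together with Eq. (2), gives $\mathcal E\le2\Lambda Md\,e^{-b(k+1)}$. Since
$$
d'<N_{m,k+1}\le(m+k+1)^m/m!,
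$$
we have $k+1>(m!\,d')^{1/m}-m$. This proves Eq. (4).

The two size bounds follow by solving Eqs. (3) and (4) for $d'$. If the resulting size is at least $d$, keep all the objects. ∎

*Arbitrary runs.* In any run of Algorithm 1, Lemma 2 bounds the error of a step taken with $n$ active objects by $O(d\,n^{-(k+1)/m})$. Each $n>d'$ occurs at most once. Summing over $n$, as Wang et al. (2026a) do, gives Eq. (1) when $k+1>m$. When $k+1\le m$, Eq. (1) already follows from $\mathcal E\le2\Lambda Md$.

## Appendix B: The Rate Cannot Be Improved

This appendix is not needed for Theorem 1. Put $\beta=2\pi m\rho/R$. The lower bound allows the compressed objects to move and their weights to have either sign.

**Theorem 2.** *For every $d$ there are $w_1,\dots,w_d\in B$ with the following property. For any $1\le d'<d/2^m$, any $y_1,\dots,y_{d'}\in B$ and any real weights $c_j$, there is an entire function $g$, real on $\mathbb R^m$ and with $|g|\le1$ on $U_\rho$, such that*
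$$
\sum_i g(w_i)-\sum_j c_j\,g(y_j)\ \ge\ \frac{d}{4^m d'}\,e^{-\beta(d')^{1/m}}.
$$

*Proof.* Let $L=\lfloor d^{1/m}\rfloor$ and $\tau=R/\sqrt m$. Place $L^m\ge d/2^m$ objects on the grid $(\tau/L)\{0,\dots,L-1\}^m$, and place the rest anywhere in $B$.

Let $n=\lfloor(d')^{1/m}\rfloor+1$, so that $n\le L$ and $d'<n^m\le2^md'$. By counting dimensions, there is a trigonometric polynomial
$$
Q(x)=\sum_{\nu\in\{0,\dots,n-1\}^m}a_\nu\,e^{2\pi \mathrm i\,\nu\cdot x/\tau},\qquad\sum_\nu|a_\nu|^2=1,
$$
that vanishes at every $y_j$. The entire function
$$
G(z)=\sum_{\nu,\nu'}a_\nu\overline{a_{\nu'}}\,e^{2\pi \mathrm i(\nu-\nu')\cdot z/\tau}
$$
equals $|Q|^2$ on $\mathbb R^m$. It vanishes at the $y_j$, and its sum over the grid is $L^m$ by the discrete Parseval identity. Hence $\sum_iG(w_i)\ge d/2^m$.

On $U_\rho$ we have $\|\operatorname{Im}z\|<\rho$. Also $\|\nu-\nu'\|\le\sqrt m\,(d')^{1/m}$ and $(\sum_\nu|a_\nu|)^2\le n^m$. Therefore $|G|\le2^md'\,e^{\beta(d')^{1/m}}$ on $U_\rho$. Dividing $G$ by this bound gives $g$. ∎

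Since $d'\le e^{m(d')^{1/m}}$, an error of at most $\varepsilon\le d/4^m$ for all such $g$ forces
$$
d'\ge\min\Big\{\frac d{2^m},\ \Big(\frac1{\beta+m}\log\frac{d}{4^m\varepsilon}\Big)^m\Big\}.
$$
At the cost of a factor $2$, one can make $g$ a polynomial by truncating its Taylor series and rescaling.

**A single hard function.** For each large $d$, fix any compression of the objects of Theorem 2, with $d'=o(d)$. Consider the real Banach space of bounded holomorphic functions on $U_\rho$ that are real on $B$. On this space, the functionals
$$
g\mapsto e^{\beta(d')^{1/m}}\sum_i(c_i-1)g(w_i)
$$
have norms at least $d/(4^md')\to\infty$. By the uniform boundedness principle, one fixed $g$ satisfies
$$
\Big|\sum_i(c_i-1)g(w_i)\Big|\ge e^{-\beta(d')^{1/m}}\quad\text{for infinitely many }d. \tag{6}
$$
This justifies the two corrections mentioned in Section 1.

**Analyticity of $h$ is not enough.** Add a constant to $g$ so that $g\ge1$ on $B$, which leaves Eq. (6) unchanged. For $h(y)=e^y$ we get $\mathcal E\ge e^{d-\beta(d')^{1/m}}$ infinitely often. So no compression to $o(d)$ objects has vanishing error for all analytic $g$ and $h$.

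**The exponent depends on $\rho/R$.** Theorem 7 of Wang et al. (2026a) states the bound
$$
O\big(d\,(d')^{1-1/m}\exp[-e^{-1}(m!\,\rho\,d')^{1/m}]\big).
$$
With $h(y)=y$ and $d'=\lceil\sqrt d\,\rceil$, Eq. (6) contradicts this whenever $e^{-1}(m!\rho)^{1/m}>\beta$, which holds for all large $R$.

If the compression may depend on $\rho$, as the choice of $k$ in their proof does, our grid attains the correct order. Take $\ell=\lceil2e\sqrt m\,R/\rho\rceil$ and $k+1=\lfloor(d')^{1/m}/\ell\rfloor$, for $d'\ge\ell^m$. Applying Lemma 1 in each cell leaves at most $\ell^m(k+1)^m\le d'$ objects. The cells have diameter at most $\rho/e$, so Eq. (5) gives
$$
\mathcal E\le2e\Lambda Md\,\exp\big[-(d')^{1/m}/\ell\big].
$$
For $\rho\le R$, the coefficient $1/\ell$ agrees with $\beta$ up to a factor depending only on $m$.
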